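\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\crash}{\mathrm{crash}}
\newcommand{\slow}{\mathrm{slow}}

\begin{document}

\title{Independent Better-Response Dynamics\\ with Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When the players of a potential game decide independently when to move,
simultaneous moves can raise the potential. We ask how much time this must cost
if the players exchange no messages but \emph{remember} what their neighbors did.
Suppose that an integer potential starts at most $M$ above its minimum, that one
player can change it by at most $D$, and that the network has maximum degree
$\Delta$. For \emph{local interaction} (pairwise) games, we give better-response
dynamics that converge in $O(M\log(2\Delta D))$ expected steps. This reduces the
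overhead of the known lazy dynamics from linear to logarithmic. For
\emph{general} potential games we obtain $O(M\sqrt D\log(2\Delta D))$, and we
show that no uncoupled better-response dynamics do better when $M\ge D$ are large
and there are at least $M^8$ players. A polynomial overhead is already
unavoidable with three-player interactions, and also in local interaction games
if only \emph{best} responses are allowed.
\end{abstract}

\section{Introduction}

In a potential game, a player who improves her payoff lowers a global function,
the potential, by the same amount. If the potential takes integer values and
starts $M$ above its minimum, then at most $M$ such moves lead to a pure Nash
equilibrium. This assumes that somebody hands out turns. Two neighbors who move
together may raise the potential by much more than either of them hoped to gain.

Penna and Viennot \cite{PV} dispense with turns. In their \emph{independent
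better-response dynamics}, every player tosses her own coin to decide whether to
move. They consider local interaction games, in which each edge of a network
carries a two-player potential game. They prove fast convergence when the players
are \emph{lazy}, that is, active with probability about $1/\Delta_P$, where
$\Delta_P$ is a weighted maximum degree. The price is a factor $\Delta_P$ in the
convergence time, and they show that lazy dynamics can really pay it. For the
symmetric coordination game they remove this factor by letting the players
\emph{announce} their wish to move.

A player has another resource, which needs no announcements. She watches her
neighbors anyway, so she knows whether one of them has just moved and whether her
own last move turned out well. In this work we ask what this hindsight is worth:
\begin{quote}
\emph{If the players may use everything they have seen, but can do nothing except
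wait or play a better response, how close can they get to the $M$ steps of
sequential play?}
\end{quote}
The answer depends on two distinctions that the sequential bound does not see.
One is whether interactions involve two players or three. The other is whether
the players may choose a better response that is not a best response.

\subsection{Our Contribution}

Let $D$ bound the change in potential that a single player can cause, and let
$\Delta$ bound the degree of the network. In a local interaction game, both can
be taken to be $\Delta_P$.

We first show that for local interaction games the overhead is only
\emph{logarithmic}. Each player raises her probability geometrically until she or
a neighbor moves, and afterwards takes her move back if she regrets it. These
dynamics converge in $O(M\log(2\Delta D))$ expected steps
(Theorem~\ref{th:local}). With $n$ players, this improves the bound
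$O(n\Delta_P^2)$ of \cite{PV} to $O(n\Delta_P\log(2\Delta_P))$. Players who know
no parameter of the game need $O(n\Delta_P\log(n\Delta_P))$ steps
(Corollary~\ref{cor:local}). The players need no names, but they share the step
counter.

We then turn to \emph{general} potential games, which are left open in \cite{PV}.
We give best-response dynamics that converge in $O(M\sqrt D\log(2\Delta D))$
expected steps. A variant converges in $O(M^{3/2}\log(2\Delta M))$ steps with
probability $2/3$, whatever $D$ is (Theorem~\ref{th:general}). The square root
has a simple origin. Two players who collide can always repair the damage, but
three may be unable to.

Finally, we prove lower bounds for \emph{all} dynamics in which the players know
only their own payoffs, even if they have names, unbounded memory and shared
randomness. For large $M\ge D$ and $n\ge M^8$, general potential games require
$\Omega(M\sqrt D\log n)$ steps (Theorem~\ref{th:lower}). This matches the upper
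bound, logarithm included. Moreover, $\Omega(M^{3/2})$ steps are already required
by potentials made of three-player terms, and by local interaction games with
three strategies if only best responses are allowed (Theorem~\ref{th:boundary}).

For games in which $n$ and $D$ are bounded by a sufficiently large polynomial in
$M$, the optimal worst-case time to converge with probability $2/3$ is therefore
as follows, up to a factor $O(\log M)$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}|@{\quad}c@{\qquad}c}
 & better responses & best responses only\\ \hline
local interaction games & $M$ & $M^{3/2}$\\
three-player interactions & $M^{3/2}$ & $M^{3/2}$\\
all potential games & $M^{3/2}$ & $M^{3/2}$
\end{tabular}
\end{center}
With two strategies per player, every better response is a best response. For
coordination, opinion and max-cut games with two strategies,
Theorem~\ref{th:local} is thus a result about best responses.

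\subsection{Related Work}

The closest work is \cite{PV}, from which we take the model and the use of the
expected decrease of the potential. Hoefer and Suri \cite{HS} give a concurrent
protocol that needs no global knowledge and converges in polynomial time when the
same symmetric $2\times2$ game is played on all edges. Concurrent dynamics for
congestion games are studied in \cite{FKS}, and schedules that guarantee eventual
convergence in \cite{CDGT}. The restriction that players know only their own
payoffs is the \emph{uncoupledness} of Hart and Mas-Colell \cite{HM}. We know of
no earlier logarithmic overhead for arbitrary local interaction games without
messages, and of no earlier lower bound on the overhead that covers all uncoupled
better-response dynamics.

Messages change the problem. If players can tell their neighbors that they wish
to move, then giving way to smaller names yields $O(M)$ steps in any potential
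game. Balliu et al.\ \cite{Bal} find local optima on bounded-degree networks in
polylogarithmically many rounds, using messages and changes that need not be
better responses.

Several of our tools come from elsewhere. Going back after an unsuccessful move
is part of trial-and-error learning \cite{You} and of the load balancing protocol
of \cite{HA}. The identity that makes it safe here (Lemma~\ref{lem:identity}) is
due to Auletta et al.\ \cite{AFPPP}, who use it to characterize the games whose
concurrent logit dynamics are reversible. Geometrically increasing probabilities
are a standard way to compute a maximal independent set \cite{Afek}. Our
Lemma~\ref{lem:clusters} builds on the observation, made for the greedy algorithm
for that problem \cite{BFS,FN}, that a node with many surviving neighbors is
unlikely to survive. What we need from it is a tail bound on the size of a
collision, relative to the probability of moving at all.

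Our lower bounds hide the number of contenders by drawing it at a random scale,
as is done for radio networks \cite{KM}. Trade-offs between waiting and costly
collisions appear in \cite{BCY,Ben}. In our setting the cost is not part of the
model. It has to come from a potential game, in which the players can try to undo
a collision.

\section{Model (Uncoupled Rules on Network Games)}\label{sec:model}

\paragraph{Potential Games on a Network.}
The $n$ players are the nodes of a graph $G$, and each has finitely many
strategies. In a configuration $c$, the payoff $PAY_u(c)$ depends only on the
strategies of $u$ and of her neighbors. There is an integer-valued potential $P$
with
\[
PAY_u(c')-PAY_u(c)=P(c)-P(c')
\]
whenever $c$ and $c'$ differ only at $u$. Taking $G$ complete covers every finite
game with an integer potential. A \emph{better response} strictly increases the
payoff, and a \emph{best response} is a better response that increases it most. A
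player who has a better response is \emph{unstable}. An \emph{equilibrium} is a
configuration without unstable players.

Throughout, $c^0$ is the initial configuration, and $M,D,\Delta$ are positive
integers such that
\begin{itemize}
\item $P(c^0)-\min P\le M$;
\item $|P(c)-P(c')|\le D$ whenever $c$ and $c'$ differ at a single player;
\item every node has at most $\Delta$ neighbors.
\end{itemize}

\paragraph{Local Interaction Games.}
In a local interaction game, each edge $uv$ carries a two-player game with a
non-negative integer potential $P_{uv}$, and
$P(c)=\sum_{uv\in E(G)}P_{uv}(c_u,c_v)$. Following \cite{PV}, let
$\Delta_P=\max_u\sum_{v:uv\in E(G)}\max P_{uv}$. Edges with $P_{uv}\equiv0$ do
not affect better responses and are deleted. We may then take
$\Delta=D=\Delta_P$, and $0\le P\le n\Delta_P/2$.

\paragraph{Dynamics.}
As in \cite{PV}, at each step $t=1,2,\dots$ every player $u$ is active with some
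probability $p_u^t$, independently of the others. All active unstable players
then switch simultaneously to a better response to the current configuration.
Nobody else moves. The \emph{convergence time} is the number of steps until an
equilibrium is reached.

\begin{definition}[uncoupled rule]
An uncoupled rule determines $p_u^t$, and the better response that $u$ plays if
active, from the function $PAY_u$, the strategies played so far by $u$ and her
neighbors, and her past coin tosses. It may also use the network, the name of
$u$, and the bounds $M,D,\Delta$. It is a \emph{best-response rule} if it plays
only best responses.
\end{definition}

No rule can guarantee fewer than $M$ steps. Consider a path of players with
strategies $z_1,\dots,z_M\in\{0,1\}$ and potential
$M-z_1-z_1z_2-\dots-z_{M-1}z_M$. From the all-zero configuration, the players
become unstable one at a time.

\paragraph{Generic Upper Bound.}
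Our rules divide time into \emph{epochs}. Suppose that every epoch that starts
outside equilibrium lowers the potential by at least $\delta$ in expectation,
whatever the past. The total decrease never exceeds $M$. Summing over epochs
therefore gives, as in \cite[Theorem~1]{PV},
\begin{equation}\label{eq:drift}
E[\text{number of epochs that start outside equilibrium}]\le M/\delta\enspace.
\end{equation}

\section{Keeping Collisions Small}\label{sec:ramp}

Both of our rules begin each epoch with the same phase.

\begin{definition}[ramp]
For $0<\eps\le1/100$, let $\ell=\lceil\eps^{-1}\ln(\Delta/\eps^2)\rceil$. The
ramp has steps $s=0,\dots,\ell$. Let $A_0$ be the set of players who are unstable
when it starts. At step $s$, each player of $A_s$ is active with probability
\[
p_s=e^{-\eps(\ell-s)}
\]
and, if active, plays a best response. All other players are inactive. The set
$A_{s+1}$ consists of the players of $A_s$ who neither moved nor saw a neighbor
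move at step $s$.
\end{definition}

Let $c$ be the configuration at the start of the epoch. A player of $A_s$ has
seen no change so far, so she is still unstable and her response is a best
response to $c$. Let $S$ be the set of \emph{movers}, the players who move during
the ramp. Since $p_\ell=1$, the set $S$ is non-empty unless $c$ is an
equilibrium. We call the connected components of $G[S]$ \emph{clusters}. Adjacent
movers move at the same step, and hence so do all the players of a cluster.

\begin{lemma}\label{lem:clusters}
For every player $v$ and every integer $k\ge1$,
\[
\Pr[v\text{ lies in a cluster of more than }k\text{ players}]
\le 5(9\eps)^k\Pr[v\in S]\enspace.
\]
\end{lemma}

\begin{proof}
We start with a standard count (cf.\ \cite{FV}). In any graph, consider the
connected sets $B\ni v$ of $k+1$ nodes whose closed neighborhood has at most $m$
nodes. Given $B$, start from $v$ and repeatedly examine the first unexamined node,
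in a fixed order, that is adjacent to the part of $B$ found so far. Record
whether it belongs to $B$. This produces at most $m$ answers, exactly $k$ of them
positive, and the positions of the positive answers determine $B$. Hence there
are at most $\binom{\lfloor m\rfloor}{k}\le(em/k)^k$ such sets.

Let $K_s$ be the number of connected sets $B\subseteq A_s$ with $v\in B$ and
$|B|=k+1$, and put
\[
x_s=p_s\Pr[v\in A_s],\qquad y_s=p_s^{k+1}E[K_s],\qquad \beta=e^{-\eps k}\enspace.
\]
We have $\sum_s x_s=\Pr[v\in S]$. If $v$ moves at step $s$ in a cluster of more
than $k$ players, then one of the $K_s$ sets is entirely active. The probability
in the statement is thus at most $\sum_s y_s$.

Condition on $A_s$. Call one of the $K_s$ sets \emph{light} if its closed
neighborhood in $G[A_s]$ has at most $3\eps k/p_s$ nodes. There are at most
$(3e\eps/p_s)^k$ light sets, and none if $v\notin A_s$. Any other set is
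contained in $A_{s+1}$ only if its whole closed neighborhood is inactive, which
has probability at most $e^{-3\eps k}=\beta^3$. Therefore
\[
E[K_{s+1}]\le\beta^3E[K_s]+(1-\beta^3)(3e\eps/p_s)^k\Pr[v\in A_s]\enspace.
\]
Multiply by $p_{s+1}^{k+1}\le\beta^{-2}p_s^{k+1}$. Since $1-\beta^3\le3(1-\beta)$
and $3e^{1+2\eps}\le9$, we obtain
\[
y_{s+1}\le\beta y_s+3(1-\beta)(9\eps)^kx_s\enspace.
\]
Summing over $s<\ell$ gives
\begin{equation}\label{eq:sum}
\sum_s y_s\le\frac{y_0}{1-\beta}+3(9\eps)^k\sum_s x_s\enspace.
\end{equation}
The closed neighborhood of a connected set of $k+1$ nodes has at most
$(k+1)\Delta\le2k\Delta$ nodes, so $K_0\le(2e\Delta)^k\,\ind{v\in A_0}$. As
$p_0\le\eps^2/\Delta$, we get $y_0\le(2e\eps^2)^kx_0\le\eps(9\eps)^kx_0$. Finally
$1-\beta\ge\eps/2$, so the first term on the right of \eqref{eq:sum} is at most
$2(9\eps)^kx_0$.
\qed\end{proof}

Call a mover \emph{isolated} if her cluster contains nobody else. The case $k=1$
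gives
\begin{equation}\label{eq:isolated}
E[\text{number of isolated movers}]\ge(1-45\eps)E[|S|]\ge0.55\,E[|S|]\enspace.
\end{equation}

In both rules, the ramp is followed by a repair phase in which only non-isolated
movers change strategy. Let $c'$ be the configuration at the end of the epoch.
For a cluster $C$, let $c^C$ agree with $c'$ on $C$ and with $c$ elsewhere. We
call $P(c^C)-P(c)$ the \emph{contribution} of $C$. Then
\begin{equation}\label{eq:additive}
P(c')-P(c)=\sum_C\big(P(c^C)-P(c)\big)\enspace.
\end{equation}
To see this, pass from $c$ to $c'$ one player at a time, cluster after cluster.
Each change in potential depends only on that player and her neighbors, none of
whom belongs to another cluster. An isolated mover contributes at most $-1$, and
any cluster $C$ contributes at most $D|C|$.

\section{Local Interaction Games}\label{sec:local}

An epoch of the \emph{ramp-and-undo rule} consists of a ramp with $\eps=1/100$,
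followed by $k=\lceil\log_{10}(20D)\rceil$ repair steps. A mover $u$ who still
holds her new strategy \emph{regrets} it if her old strategy $c_u$ is currently a
better response. In a repair step, every mover who regrets is active with
probability one and returns to $c_u$. She then stays inactive until the epoch
ends. All other players are inactive.

\begin{theorem}\label{th:local}
In every local interaction game, the ramp-and-undo rule converges in
$O(M\log(2\Delta D))$ expected steps. The only parameters it uses are $\Delta$
and $D$.
\end{theorem}

\begin{corollary}\label{cor:local}
If the players of a local interaction game know $\Delta_P$, they can converge in
$O(n\Delta_P\log(2\Delta_P))$ expected steps. In the symmetric coordination game
with $m_0$ initially conflicting edges, this improves to $O(m_0\log(2\Delta))$.
If they know no parameter of the local interaction game, they can converge in
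$O(n\Delta_P\log(n\Delta_P))$ expected steps.
\end{corollary}

The corollary is proved in Appendix~\ref{app:cor}. The theorem rests on the
following identity. It says that the decrease of the potential is the average of
what the movers expected to gain and of what they believe, in hindsight, that
they have gained. We write $(a,x_{-u})$ for the configuration $x$ with the
strategy of $u$ replaced by $a$.

\begin{lemma}[Auletta et al.\ \cite{AFPPP}]\label{lem:identity}
In a local interaction game, any two configurations $x$ and $y$ satisfy
\[
2\big(P(x)-P(y)\big)=\sum_u\big(P(x)-P(y_u,x_{-u})\big)
+\sum_u\big(P(x_u,y_{-u})-P(y)\big)\enspace.
\]
\end{lemma}

\begin{proof}
Both sides are linear in $P$, so it suffices to treat a single term $P_{uv}$.
Only $u$ and $v$ contribute to the sums. Each of $P_{uv}(y_u,x_v)$ and
$P_{uv}(x_u,y_v)$ appears once with each sign. What remains is
$2P_{uv}(x_u,x_v)-2P_{uv}(y_u,y_v)$.
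\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:local}]
Consider an epoch that starts outside equilibrium, and a cluster $C$ with
$|C|\le k$. The neighbors of $C$ outside $C$ are not movers, so they keep their
strategies throughout. If nobody in $C$ returns at some repair step, then nobody
in $C$ regrets at that step or later. If somebody in $C$ returns at each of the
$k$ steps, then everybody in $C$ has returned. In both cases, nobody in $C$
regrets at the end of the epoch.

Apply Lemma~\ref{lem:identity} with $x=c$ and $y=c^C$. Only the players of $C$
who kept their new strategy give non-zero terms. Their terms in the first sum are
positive, since they played better responses to $c$. Their terms in the second
sum are non-negative, since they do not regret. Hence the contribution of $C$ is
at most $0$.

By \eqref{eq:isolated}, \eqref{eq:additive} and Lemma~\ref{lem:clusters},
\[
E[P(c')-P(c)]\le\big(-0.55+5D\cdot0.09^k\big)E[|S|]\le-0.3\enspace,
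\]
where we used $0.09^k\le1/(20D)$ and $|S|\ge1$. An epoch lasts
$\ell+1+k=O(\log(2\Delta D))$ steps, and the theorem follows from
\eqref{eq:drift}.
\qed\end{proof}

\section{General Potential Games}\label{sec:general}

Lemma~\ref{lem:identity} fails for general potentials. We therefore slow the ramp
down until clusters of three are rare, and repair only clusters of two.

The \emph{ramp-and-retry rule} has a parameter $W\ge1$. An epoch consists of a
ramp with $\eps=1/(100\sqrt W)$, followed by $k=\lceil\log_2(20W)\rceil$ repair
steps. If exactly one neighbor of a mover $u$ is also a mover, we call this
neighbor the \emph{partner} of $u$. A mover who has a partner is active with
probability $1/2$ at each repair step and plays best responses. She becomes
inactive for the rest of the epoch after the first repair step in which exactly
one of the two changes strategy. All other players are inactive.

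\begin{theorem}\label{th:general}
Ramp-and-retry is a best-response rule, and the following holds in every
potential game on a network.
\begin{enumerate}
\item[(a)] With $W=D$, it converges in $O(M\sqrt D\log(2\Delta D))$ expected
steps.
\item[(b)] With $W=M$, it converges in $O(M^{3/2}\log(2\Delta M))$ steps with
probability at least $2/3$, regardless of $D$.
\end{enumerate}
\end{theorem}

The theorem follows from Lemma~\ref{lem:clusters} and the next lemma.

\begin{lemma}\label{lem:pairs}
Given the outcome of the ramp, a cluster of two players contributes at most $-1$
with probability at least $1-2^{-k}$.
\end{lemma}

\begin{proof}
Let the cluster be $\{u,v\}$. Let $f(a,b)$ be its contribution if $u$ ends with
strategy $a$ and $v$ with strategy $b$. We claim that, until the two players
stop, their current strategies $(a,b)$ satisfy
\begin{equation}\label{eq:invariant}
\min_{a'}f(a',b)<0\qquad\text{and}\qquad\min_{b'}f(a,b')<0\enspace.
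\end{equation}
This holds after the ramp, because $f(c_u,b)<0$ and $f(a,c_v)<0$. It is preserved
if nobody moves. If both move, to best responses $a^*$ and $b^*$, then
\eqref{eq:invariant} gives $f(a^*,b)<0$ and $f(a,b^*)<0$. These inequalities
imply \eqref{eq:invariant} for $(a^*,b^*)$, which proves the claim.

If exactly one player moves, then $f<0$ afterwards by \eqref{eq:invariant}, and
both stop. If one of the two has no better response, then $f<0$ already. In that
case the only possible change is a move of the other player alone, so the pair
again ends with $f<0$. To end with $f\ge0$, both players must therefore be
unstable at all $k$ steps, and at none of these steps can exactly one be active.
This has probability at most $2^{-k}$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:general}]
An epoch lasts $O(\sqrt W\log(2\Delta W))$ steps. Call a cluster \emph{bad} if it
has at least three players or a non-negative contribution. By
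Lemmas~\ref{lem:clusters} and~\ref{lem:pairs},
\begin{equation}\label{eq:bad}
E[\text{number of players in bad clusters}]
\le(405\eps^2+2^{-k})E[|S|]\le\frac{E[|S|]}{10W}\enspace.
\end{equation}

(a) By \eqref{eq:isolated}, \eqref{eq:additive} and \eqref{eq:bad}, an epoch that
starts outside equilibrium lowers the potential by at least
$(0.55-0.1)E[|S|]\ge0.45$ in expectation. Now apply \eqref{eq:drift}.

(b) Assume that $c^0$ is not an equilibrium. Let $S_r$ be the set of movers of
epoch $r$, and let $\rho$ be the first epoch that has a bad cluster or ends in an
equilibrium. Each epoch before $\rho$ lowers the potential by at least its number
of isolated movers. So would epoch $\rho$, if we carried out only the moves of
its isolated movers. Hence there are at most $M$ isolated movers in epochs
$1,\dots,\rho$ together.

The event $\rho\ge r$ is determined before epoch $r$ starts, so
\eqref{eq:isolated} gives $E[\sum_{r\le\rho}|S_r|]\le2M$. In particular
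$E[\rho]\le2M$, and $\Pr[\rho>16M]\le1/8$. By \eqref{eq:bad}, the probability of
a bad cluster in epochs $1,\dots,\rho$ is at most $2M/(10W)=1/5$. An equilibrium
is thus reached within $16M$ epochs with probability at least $1-1/8-1/5>2/3$.
\qed\end{proof}

\section{Lower Bounds for All Uncoupled Rules}\label{sec:lower}

We now show that Theorem~\ref{th:general} is tight when there are many players.
The games in this section are played on the complete graph, so that everybody
sees every move. The proofs remain valid if the players share their randomness.

\begin{theorem}\label{th:lower}
Let $D$ be at least a sufficiently large constant, let $M\ge D$, and let
$n\ge M^8$. For every uncoupled rule, there are a potential game with $n$ players
and two strategies each, and an initial configuration, which respect the bounds
$M$ and $D$ and on which the rule needs $\Omega(M\sqrt D\log n)$ steps with
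probability at least $3/4$.
\end{theorem}

The second result shows that Theorem~\ref{th:local} needs both pairwise
interactions and the freedom to choose among better responses.

\begin{theorem}\label{th:boundary}
Let $M$ be sufficiently large. In each of the following cases, there are a game
and an initial configuration which respect the bound $M$, with $n$ and $D$
polynomial in $M$, on which the rule needs $\Omega(M^{3/2})$ steps with
probability at least $3/4$.
\begin{enumerate}
\item[(a)] The rule is any uncoupled rule. The game has two strategies per
player, and its potential is a sum of terms that each involve at most three
players.
\item[(b)] The rule is any uncoupled best-response rule. The game is a local
interaction game with at most three strategies per player and with $\Delta_P$
polynomial in $M$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Idea.}
The game proceeds in stages. In each stage some players of a fresh group become
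unstable, and none of them knows who the others are. A single move lowers the
potential slightly. Three simultaneous moves raise it by a large amount $L$, and
none of the three movers can go back. If the players spread their moves over $w$
steps, three of them coincide with probability about $1/w^2$. Progress therefore
requires $w$ to be of order $\sqrt L$. If the number of unstable players is
unknown too, this delay is paid for each of its $\Theta(\log n)$ possible orders
of magnitude.

\subsection{Games with Hidden Members}

There are $R$ disjoint groups $V_1,\dots,V_R$ of $N$ \emph{candidates} each, and
possibly some auxiliary players. Everybody starts with strategy $0$. Let $j_i$ be
the number of players of $V_i$ whose current strategy is not $0$. Each group
contains a set $U_i\subseteq V_i$ of \emph{members}, and its other candidates are
\emph{non-members}. Given an integer function $Q$ that does not depend on the
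sets $U_i$, define
\[
\pi_u(c)=\Lambda\cdot\ind{u\text{ is a non-member and }c_u\ne0},\qquad
PAY_u=-Q-\pi_u\enspace.
\]
This game has potential $P=Q+\sum_u\pi_u$. The penalty $\Lambda$ will be at least
the largest change in $Q$ that one player can cause, so non-members never move.
The payoff function of a player tells her nothing about the membership of the
others.

Let $t_0=0$, and let $t_i$ be the first step at which a player of $V_i$ moves.
Our functions $Q$ will ensure that
\begin{equation}\label{eq:order}
t_{i-1}<t_i\qquad\text{whenever }t_i<\infty\enspace.
\end{equation}
The \emph{wait} of stage $i$ is $t_i-t_{i-1}$, or $\infty$ if $t_i=\infty$. Stage
$i$ \emph{crashes} if at least three players of $V_i$ move at step $t_i$.

Fix all coin tosses and the sets $U_1,\dots,U_{i-1}$, and run the dynamics with
$V_i,\dots,V_R$ frozen at $0$. For $u\in V_i$, let $t_{i-1}+\sigma(u)$ be the
first step at which $u$ would move if she were a member and observed this run. If
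there is no such step, put $\sigma(u)=\infty$. We call
$\sigma(u)\in\{1,2,\dots,\infty\}$ the \emph{slot} of $u$. Slots do not depend on
$U_i,\dots,U_R$. By \eqref{eq:order}, the true run agrees with the frozen one
before step $t_i$. Hence the wait of stage $i$ is $\min_{u\in U_i}\sigma(u)$, and
the stage crashes exactly when this minimum is finite and attained by at least
three members.

\begin{definition}
A distribution of the set of members of a group is $(\theta,L)$-\emph{hard} if,
for every assignment of slots to the candidates, the wait exceeds $\theta$ with
probability at least $1/9$ or the stage crashes with probability at least $2/L$.
\end{definition}

The following lemma is proved in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:hard}
Let $L\ge2^{14}$ be an integer and let $w=\sqrt L/128$.
\begin{enumerate}
\item[(i)] For $N=L$, a uniformly random set of three candidates is $(w,L)$-hard.
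\item[(ii)] Let $N=2^{4J}$ for an integer $J$ with $2^J\ge L$. Draw $h$ uniformly
from $\{J+1,\dots,3J\}$, and then make each candidate a member independently with
probability $2^{-h}$. This distribution is $(wJ,L)$-hard.
\end{enumerate}
\end{lemma}

Among the first $I$ stages, let $\crash(I)$ count those that crash, and let
$\slow(I)$ count those whose wait exceeds $\theta$.

\begin{lemma}\label{lem:stages}
Suppose that \eqref{eq:order} holds, that $L\ge20$, and that $U_1,\dots,U_R$ are
drawn independently from a $(\theta,L)$-hard distribution. Then, with probability
at least $1-e^{-2}>0.86$,
\begin{equation}\label{eq:stages}
I-(L+1)\crash(I)-20\,\slow(I)<2L\qquad\text{for all }I\le R\enspace.
\end{equation}
\end{lemma}

\begin{proof}
Fix the coin tosses and reveal $U_1,U_2,\dots$ in this order. Let $Y_I$ be the
left-hand side of \eqref{eq:stages}. It is determined by $U_1,\dots,U_I$, and so
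are the slots of stage $I+1$. By hardness, the conditional expectation of
$e^{(Y_{I+1}-Y_I)/L}$ is at most one of
\[
e^{1/L}\Big(1-\frac{1-e^{-20/L}}{9}\Big)\qquad\text{and}\qquad
e^{1/L}\Big(1-\frac{2(1-e^{-1})}{L}\Big)\enspace.
\]
Since $1-e^{-20/L}\ge10/L$, both are at most $e^{1/L}(1-1/L)\le1$. Thus
$e^{Y_I/L}$ is a non-negative supermartingale that starts at $1$. By the maximal
inequality, it ever reaches $e^2$ with probability at most $e^{-2}$.
\qed\end{proof}

In the two proofs below, probabilities are taken over both the sets $U_i$ and the
coin tosses. By averaging, some fixed choice of the sets gives the same bound
over the coin tosses alone.

\subsection{General Potentials}

\begin{proof}[of Theorem~\ref{th:lower}]
Let $L=\lfloor D/4\rfloor$, $J=\lfloor(\log_2n)/8\rfloor$, $N=2^{4J}\le\sqrt n$
and $R=\lfloor\sqrt n\rfloor$. Then $2^J\ge M/2\ge L$. Draw the sets $U_i$ as in
Lemma~\ref{lem:hard}(ii), so that $\theta=wJ=\Omega(\sqrt D\log n)$. The
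strategies are $0$ and $1$. Let
\[
q(0)=0,\qquad q(1)=-1,\qquad q(2)=L+1,\qquad q(j)=L\ \text{ for }j\ge3,
\]
\[
Q=\max\Big\{0,\;M+\sum_{i=1}^Rq(j_i)\Big\}
+\sum_{i=2}^R\ind{j_i>0\text{ and }j_{i-1}=0}\enspace.
\]
The remaining $n-RN$ players do not affect $Q$ and never move. One player changes
$Q$ by at most $\Lambda:=L+4$, and hence changes $P$ by at most $2L+8\le D$. Also
$P\ge0$ and $P(c^0)=M$.

Let $i\ge2$. As long as nobody in $V_{i-1},\dots,V_R$ has moved, a move in $V_i$
would lower the maximum in $Q$ by at most one and raise the last sum by one. It
is not a better response, and \eqref{eq:order} follows. When $j_i\ge3$, no player
of $V_i$ can lower $Q$. After a crash in stage $i$, we therefore have $q(j_i)=L$
forever.

Some $U_i$ is empty with probability at most
$Re^{-2^J}\le\sqrt n\,e^{-n^{1/8}/2}\le0.1$. So, with probability at least $3/4$,
no $U_i$ is empty and \eqref{eq:stages} holds. Assume this. Suppose that an
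equilibrium is reached after $T$ steps, and let $I$ be the number of groups in
which somebody has moved. If $I=R$, then $T\ge R$ by \eqref{eq:order}. This
suffices, since $M\sqrt D\le n^{3/16}$.

If $I<R$, let $i$ be the first index with $j_i=0$ in the equilibrium. A move by a
member of $V_i$ would lower $\sum q(j_i)$ by one without raising the last sum in
$Q$. Since it is not a better response,
\[
0\ge M+\sum_{i=1}^Rq(j_i)\ge M-I+(L+1)\crash(I)\enspace.
\]
Together with \eqref{eq:stages}, this gives $20\,\slow(I)>M-2L\ge M/2$. Hence
$T\ge t_I\ge\theta M/40=\Omega(M\sqrt D\log n)$.
\qed\end{proof}

\subsection{Three-Player Interactions and Best Responses}

\begin{proof}[of Theorem~\ref{th:boundary}]
Let $R=\lfloor M/9\rfloor$, $N=L=\lfloor R/4\rfloor$ and $H=R^2$. Each group has
three members, drawn as in Lemma~\ref{lem:hard}(i), so that
$\theta=w=\Omega(\sqrt M)$. We attach to each group a \emph{trap}, which makes a
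crash permanent, and a \emph{tail}, which then takes $H$ steps to settle.

\emph{The trap.} In case (a), the candidates have strategies $0$ and $1$, and
\[
g_i=2\binom{j_i}{2}-5\binom{j_i}{3}\enspace.
\]
Its values for $j_i=0,1,2,3$ are $0,0,2,1$. In case (b), the candidates have
strategies $0$, $1$ and $2$. If $a$ players of $V_i$ play $1$ and $b$ play $2$,
then
\[
g_i=2\binom a2+5b-3ab-3\binom b2\enspace.
\]
Its values for $j_i=a+b\le3$ are as follows.
\begin{center}
\begin{tabular}{c|c|cc|ccc|cccc}
$(a,b)$&$(0,0)$&$(1,0)$&$(0,1)$&$(2,0)$&$(1,1)$&$(0,2)$&$(3,0)$&$(2,1)$&$(1,2)$&$(0,3)$\\ \hline
$g_i$&0&0&5&2&2&7&6&1&1&6
\end{tabular}
\end{center}
Both traps have the following properties.
\begin{enumerate}
\item[(T1)] $g_i\ge0$ if $j_i\le3$, and $g_i\ge1$ if $j_i=3$.
\item[(T2)] $g_i=0$ if $j_i=0$, and also if the only non-zero player of $V_i$
plays $1$.
\item[(T3)] If $j_i=2$, a third player can lower $g_i$ by leaving strategy $0$.
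She plays $1$ in case (a) and $2$ in case (b).
\end{enumerate}

\emph{The tail.} Group $i$ has $H$ auxiliary players, with strategies
$z_{i,1},\dots,z_{i,H}\in\{0,1\}$. With the conventions $z_{i,0}=j_i-2$,
$z_{i,H+1}=0$ and $j_0=1$, let
\[
Z_i=\sum_{r=1}^Hz_{i,r}\big(H(1-z_{i,r-1})-1\big),\qquad
Q=\sum_{i=1}^R\big(Hg_i+Z_i-j_{i-1}j_i\big)\enspace,
\]
and let $\Lambda=2\max|Q|$. Both $n$ and $\max|P|$ are polynomial in $M$. The
potential is a sum of terms that involve at most three players in case (a), and
at most two in case (b). In case (b) we obtain a local interaction game, with
$\Delta_P$ polynomial in $M$, as follows. Attach each one-player term to an edge
at that player, drop from $PAY_u$ the terms that do not involve $u$, and shift
the edge potentials to be non-negative. Each penalty $\pi_u$ remains in the
payoff of $u$ alone. None of this affects better responses or differences of
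potential.

\emph{The initial gap.} We have $P(c^0)=0$. If some non-member is not at $0$,
then $P\ge Q+\Lambda\ge0$. Otherwise $j_i\le3$ for all $i$. If $j_i=3$, then
$Z_i\ge-H$. If $j_i\le2$, then $Z_i\ge0$, because the first tail player at $1$
adds at least $H-1$ and each of the others adds at least $-1$. By (T1), we get
$Hg_i+Z_i\ge0$ in both cases. Hence $\min P\ge-9R\ge-M$.

\emph{The dynamics.} Switching $z_{i,r}$ from $0$ to $1$ changes $Q$ by
\begin{equation}\label{eq:tail}
H(1-z_{i,r-1})-1-Hz_{i,r+1}\enspace.
\end{equation}
If $z_{i,r+1}=0$, this is negative only if $z_{i,r-1}=1$. So tail $i$ stays at
$0$ until $j_i=3$, and the largest index in it that has ever moved grows by at
most one per step. Next, let $i\ge2$. While nobody in $V_{i-1},\dots,V_R$ has
moved, a move in $V_i$ changes only the term $Hg_i$, which cannot decrease from
$0$. This proves \eqref{eq:order}.

All terms of $Q$ other than $Hg_i$ depend on $V_i$ only through $j_i$, and are
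non-increasing in $j_i$. By (T3), when $j_i=3$, each member of $V_i$ therefore
strictly prefers some non-zero strategy to $0$. Every move is a best response: in
case (a) there are only two strategies, and in case (b) this is assumed. Hence no
member moves to $0$, and $j_i=3$ forever after a crash.

Assume \eqref{eq:stages}, and suppose that an equilibrium is reached after $T$
steps. In it, $j_i>0$ for all $i$. Otherwise, by (T2), a member of the first
group with $j_i=0$ would gain at least $j_{i-1}\ge1$ by playing $1$. Thus
$t_R\le T$. If some stage $i$ has crashed, then $j_i=3$, and \eqref{eq:tail}
shows by induction on $r$ that all of tail $i$ is at $1$ in the equilibrium. Then
$T\ge H=\Omega(M^2)$. If no stage has crashed, \eqref{eq:stages} gives
$20\,\slow(R)>R-2L\ge R/2$. Then $T\ge\theta R/40=\Omega(M^{3/2})$.
\qed\end{proof}

\section{Conclusion}

With hindsight, the players of a local interaction game come within a logarithmic
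factor of the sequential bound, without turns or messages. The reason is that a
harmful collision always leaves somebody with a regret. With three-player
interactions, a collision can be harmful although nobody regrets it. With best
responses only, a player who regrets may not be allowed to go back. In both cases
the optimal time rises from about $M$ to about $M^{3/2}$.

Two questions remain. We do not know whether the logarithm in
Theorem~\ref{th:local} is necessary. Also, our lower bounds use a fresh group at
every stage, and so need more than $M$ players. When few players must move many
times, the timing of their early moves can carry information about later ones,
and we have not determined the optimal overhead in that range.

\begin{thebibliography}{99}

\bibitem{Afek}
Y.~Afek, N.~Alon, O.~Barad, E.~Hornstein, N.~Barkai, and Z.~Bar-Joseph.
A biological solution to a fundamental distributed computing problem.
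\emph{Science} 331, 2011.

\bibitem{AFPPP}
V.~Auletta, D.~Ferraioli, F.~Pasquale, P.~Penna, and G.~Persiano.
Logit dynamics with concurrent updates for local interaction potential games.
\emph{Algorithmica} 73, 2015. See Sections 4.3 and 4.4 of arXiv:1207.2908.

\bibitem{Bal}
A.~Balliu, T.~Boudier, F.~d'Amore, F.~Kuhn, D.~Olivetti, G.~Schmid, and
J.~Suomela. Distributed algorithms for potential problems. arXiv:2507.12038.

\bibitem{Ben}
M.~A.~Bender, G.~E.~Blelloch, M.~Farach-Colton, Y.~Hu, R.~Johnson, R.~Oshman, and
R.~Zhou. Fast concurrent primitives despite contention. arXiv:2604.14530.

\bibitem{BCY}
U.~Biswas, T.~Chakraborty, and M.~Young.
Softening the impact of collisions in contention resolution. In \emph{SSS}, 2024.

\bibitem{BFS}
G.~E.~Blelloch, J.~T.~Fineman, and J.~Shun.
Greedy sequential maximal independent set and matching are parallel on average.
In \emph{SPAA}, 2012.

\bibitem{CDGT}
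P.~Coucheney, S.~Durand, B.~Gaujal, and C.~Touati.
General revision protocols in best response algorithms for potential games.
In \emph{NetGCoop}, 2014.

\bibitem{FN}
M.~Fischer and A.~Noever.
Tight analysis of parallel randomized greedy MIS. In \emph{SODA}, 2018.
arXiv:1707.05124.

\bibitem{FV}
F.~V.~Fomin and Y.~Villanger.
Treewidth computation and extremal combinatorics. \emph{Combinatorica} 32, 2012.

\bibitem{FKS}
D.~Fotakis, A.~C.~Kaporis, and P.~G.~Spirakis.
Atomic congestion games: fast, myopic and concurrent.
\emph{Theory of Computing Systems} 47, 2010.

\bibitem{HM}
S.~Hart and A.~Mas-Colell.
Uncoupled dynamics do not lead to Nash equilibrium.
\emph{American Economic Review} 93, 2003.

\bibitem{HS}
M.~Hoefer and S.~Suri.
Dynamics in network interaction games. \emph{Distributed Computing} 25, 2012.

\bibitem{HA}
F.~Huang and A.~Anandkumar.
FCD: Fast-concurrent-distributed load balancing under switching costs and
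imperfect observations. In \emph{INFOCOM}, 2013.

\bibitem{KM}
E.~Kushilevitz and Y.~Mansour.
An $\Omega(D\log(N/D))$ lower bound for broadcast in radio networks.
\emph{SIAM Journal on Computing} 27, 1998.

\bibitem{PV}
P.~Penna and L.~Viennot.
Independent lazy better-response dynamics on network games.
In \emph{CIAC}, 2019. arXiv:1609.08953.

\bibitem{You}
H.~P.~Young.
Learning by trial and error. \emph{Games and Economic Behavior} 65, 2009.

\end{thebibliography}

\appendix
\section{Postponed Proofs}

\subsection{Proof of Corollary~\ref{cor:local}}\label{app:cor}

\begin{proof}
For the first bound, apply Theorem~\ref{th:local} with $\Delta=D=\Delta_P$ and
$M=\lceil n\Delta_P/2\rceil$. In the symmetric coordination game, $\Delta_P$ is
the maximum degree and the potential counts the conflicting edges. This gives the
second bound.

If no parameter is known, the players run epoch $r$ with the value $r$ in place
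of both $\Delta$ and $D$. The first $r$ epochs then last $O(r\log(2r))$ steps.
From epoch $\Delta_P$ on, the analysis of Theorem~\ref{th:local} applies.
Whatever the configuration at the start of such an epoch, \eqref{eq:drift} bounds
the expected number of remaining epochs by $(n\Delta_P/2)/0.3\le2n\Delta_P$. By
Markov's inequality, each further block of $4n\Delta_P$ epochs reaches an
equilibrium with probability at least $1/2$. The total number of epochs is thus
stochastically dominated by $5n\Delta_PX$, where $X$ is geometric with mean $2$.
Since $E[X\log(2X)]$ is a constant, the expected time is
$O(n\Delta_P\log(n\Delta_P))$.
\qed\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

\begin{proof}
Suppose that $m$ candidates occupy $b\le m/4$ distinct slots. We have
$\binom x3\ge\max\{x-2,0\}^3/6$ for every integer $x\ge0$. By convexity, the
number of triples of these candidates that share a slot is therefore at least
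\begin{equation}\label{eq:triples}
\frac b6\Big(\frac mb-2\Big)^3\ge\frac{m^3}{48b^2}\enspace.
\end{equation}

(i) If at least $N/2$ candidates have a slot larger than $w$, then all three
members do with probability at least $((N/2-2)/N)^3\ge1/9$. Otherwise at least
$N/2$ candidates occupy at most $w\le N/8$ finite slots. By \eqref{eq:triples},
the stage then crashes with probability at least
\[
\frac{(N/2)^3}{48w^2}\cdot\frac6{N^3}=\frac1{64w^2}\ge\frac2L\enspace.
\]

(ii) Sort the candidates by non-decreasing slot, and let $\sigma^*$ be the slot
at position $2^{2J+1}$. We use twice that $(1-2^{-h})^{2^h}\ge1/4$.

Suppose first that $\sigma^*>wJ$. With probability $1/2$ we have $h\ge2J+1$.
Given such an $h$, the first $2^{2J+1}$ positions contain no member with
probability at least $1/4$. So the wait exceeds $wJ$ with probability at least
$1/8$.

Suppose now that $\sigma^*\le wJ$. For $J<h\le2J$, let $b_h$ be the number of
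distinct slots in the block of positions $2^h+1,\dots,2^{h+1}$. The blocks are
consecutive in the sorted order, so $\sum_h(b_h-1)\le\sigma^*$. As $w\ge1$, this
gives $\sum_hb_h\le2wJ$. Moreover $L\le2^J$ implies
\[
b_h\le wJ\le 2^{J/2}J/128\le2^h/4\enspace.
\]
By \eqref{eq:triples}, block $h$ contains at least $2^{3h}/(48b_h^2)$ triples
that share a slot. Given $h$, each such triple is exactly the set of members
among the first $2^{h+1}$ positions with probability at least $2^{-3h}/16$. These
events are disjoint, and each of them implies a crash. Averaging over $h$ and
using the convexity of $b\mapsto b^{-2}$, the stage crashes with probability at
least
\[
\frac1{2J}\sum_{h=J+1}^{2J}\frac1{768\,b_h^2}
\ge\frac1{2\cdot768\,(2w)^2}=\frac{8}{3L}\ge\frac2L\enspace.
\]
This proves the lemma.
\qed\end{proof}

\end{document}
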